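\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{Dimension reduction can be NP-hard when random-projection ensemble prediction is easy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ensemble of selected random projections can be used in two ways. The projections may be merged into one subspace, on which a regression is refitted, or their predictions may be aggregated directly. We show that, under standard complexity assumptions, the second route can succeed where every polynomial-time method of linear dimension reduction fails. Our main example is a class of noiseless single-index models with one fixed, known, smooth link. The $p$ covariates have identity covariance and a positive density, and they satisfy the linearity condition. Given polynomially many observations, stacking $O(p^3)$ one-dimensional random-projection fits explains a fraction $1-o(1)$ of the variance of the response throughout this class. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time method can guarantee a non-vanishing fraction with a projection of polylogarithmic dimension, whatever function is fitted afterwards. Under the randomised exponential time hypothesis this extends to dimension $p^{c/\log\log p}$, and a similar separation holds in a three-index model whose covariates have exponential tails in every direction. We also show that, for any covariate distribution, refitting can match a plain average of bounded low-dimensional predictions, as well as a quadratic function of indices with bounded fourth moments.
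\end{abstract}

\noindent\textbf{Keywords:} Central mean subspace, computational lower bound, random projection, stacking, sufficient dimension reduction.

\section{Introduction}
\label{sec:intro}

Suppose that a response $Y$ depends on a vector $X$ of $p$ covariates only through a few linear combinations $A_0^TX$. Sufficient dimension reduction treats such a regression in two stages: it estimates a low-dimensional projection, and then fits a flexible model to the projected data. The first stage is intended to make the second one tractable. This division of labour presumes that finding a good projection is no harder than the regression problem we began with.

The random-projection ensemble of \citet{ZC} brings this presumption into focus, because it offers both options from the same ingredients. Their method draws groups of random projections, fits a base regression after each one, and keeps the best projection in every group. A singular value decomposition then merges the winners into a single subspace. At the end of their paper, the authors suggest that it may be better for prediction to aggregate the fitted regressions themselves than to refit on the merged subspace, and they leave the question open.

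In this paper we show that the difference can be as large as possible, and that no change to the way in which the subspace is estimated can remove it. Algorithm~\ref{alg:stack} aggregates the selected fits by least squares, a technique known as \emph{stacking}. For Lipschitz links and indices with exponential tails, it reaches any fixed accuracy in time polynomial in $p$, with no other condition on the covariates (Theorem~\ref{thm:stack}). This is the elementary half of the comparison, since the algorithm turns out to compute a polynomial regression.

Our main results are the lower bounds. Theorem~\ref{thm:np} concerns a class of single-index models on which the stacked ensemble predicts almost perfectly. The link is smooth and known, the response is noiseless, and the covariates are standardised, have a positive density and satisfy the linearity condition of \citet{Li91}. One direction therefore carries all of the signal. Nevertheless, unless $\mathsf{NP}=\mathsf{RP}$, every polynomial-time method that returns polylogarithmically many directions retains a vanishing fraction of the signal on some sequence of these models. The function fitted afterwards is unrestricted, and need not even be computable. Under stronger complexity assumptions, the same holds for $p^{c/\log\log p}$ directions, or for $p^c$ directions.

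The covariates in that construction have heavy tails in some directions. Theorem~\ref{thm:light} shows that heavy tails are not the cause. Under the randomised exponential time hypothesis, the separation persists for $\exp(\log^\gamma p)$ directions, for any $\gamma<1/2$, when every one-dimensional projection of $X$ has exponential tails. The response is then the sign of a product of three indices. The proof shows that a dimension reduction method for this model would decide whether a quantum measurement accepts some unentangled state.

Two further results locate the boundary. A plain average of bounded low-dimensional predictions can always be matched by refitting (Proposition~\ref{prop:average}), so the weights in the aggregation matter. Quadratic signals can be captured by a random projection whose dimension does not grow with $p$, provided only that the indices have bounded fourth moments (Theorem~\ref{thm:quadratic}). The signal in Theorem~\ref{thm:np} is asymptotically cubic, so three is the first degree at which this guarantee fails.

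Classical methods, such as sliced inverse regression \citep{Li91}, sliced average variance estimation \citep{CW} and principal Hessian directions \citep{Li92}, use moments of order at most two. Minimum average variance estimation \citep{Xia} can detect other signals, but solves a nonconvex problem. For Gaussian covariates, every fixed multi-index model can be estimated in polynomial time, with an exponent determined by the link \citep{DLB}. Recent work treats spherically symmetric covariates \citep{LM}, and extracts the subspace from a fitted kernel predictor \citep{ZDDF}. Super-polynomial lower bounds are known for Gaussian covariates when the link oscillates increasingly fast \citep{SZB}, but there prediction is hard as well. In our models the link is fixed and prediction is easy.

That a restriction on the form of a predictor can make learning hard goes back to \citet{PV}. The closest results to Theorem~\ref{thm:np} that we know of are those of \citet{KS} and \citet{GS}. They show, respectively, that intersections of two halfspaces and two-term disjunctive normal forms cannot be weakly learned by functions of a constant number of halfspaces. Dimension reduction requires us to rule out all measurable functions of a growing number of linear forms. We also have a single index, and must meet the distributional conditions above. Our construction applies the three-bit test of \citet{Has} to linear forms, and the analysis is a replacement argument of the kind used by \citet{FGRW}. Theorem~\ref{thm:light} rests on the work of \citet{HM}, which \citet{BBHKSZ} used earlier to prove hardness of approximating hypercontractive norms. Selecting projections within groups is due to \citet{CS}, and stacking to \citet{Wol} and \citet{Bre}. For polynomial regression as a general learning method, see \citet{KKMS}.

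Section~\ref{sec:setting} gives the setting and the stacked ensemble. The lower bounds are stated in Section~\ref{sec:hard}, and the two positive results on refitting in Section~\ref{sec:enough}. Section~\ref{sec:discussion} discusses limitations and open problems. All proofs are in the Appendix.

\section{Statistical setting and methodology}
\label{sec:setting}

Let $(X,Y)\sim P$ take values in $\R^p\times[-1,1]$, and write $\eta(x):=\E(Y\mid X=x)$ and $R(f):=\E\{Y-f(X)\}^2$. We observe $n$ independent copies of $(X,Y)$. Let $\mathcal A_{p\times d}$ be the set of $p\times d$ matrices with orthonormal columns. In a multi-index model, $\eta(x)=g(A_0^Tx)$ for some $A_0\in\mathcal A_{p\times d_0}$. The smallest possible span of $A_0$ is the \emph{central mean subspace} \citep{CL}.

We judge a matrix $A$ with $p$ rows by the signal that it retains,
\[
V(A):=\Var\{\E(Y\mid A^TX)\}.
\]
This quantity limits every refitted model, since
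\begin{equation}
\label{eq:refit}
\inf_h\E\{Y-h(A^TX)\}^2=\Var(Y)-V(A),
\end{equation}
where the infimum is over all measurable functions. When $A$ or $f$ depends on the data, $V(A)$ and $R(f)$ refer to an independent test pair.

A \emph{polynomial-time reduction method of dimension $D=D(p)$} is a randomised algorithm that reads binary digits of independent observations from $P$, stops after a number of steps polynomial in $p$, and outputs a rational matrix $\hat A$ with $p$ rows and at most $D$ columns. It may use any polynomial number of observations. The definition covers finite-precision implementations of the single and double ensembles of \citet{ZC}, with polynomially many projections and any polynomial-time base method. It also covers iterative methods run for polynomially many steps.

\subsection{The stacked random-projection ensemble}

Algorithm~\ref{alg:stack} uses one-dimensional projections and a base regression with a single parameter. The projection distribution $Q$ may be any distribution with a density on the unit sphere. Normalised Gaussian vectors, normalised Cauchy vectors and their mixtures all qualify.

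\begin{algorithm}[!ht]
\caption{Stacked random-projection ensemble}
\label{alg:stack}
\textbf{Input}: Data $(x_i,y_i)_{i\in[n]}$, degree $m$, projection distribution $Q$, number of groups $L$, group size $M$.

\For{$\ell\in[L]$}{
For $k\in[M]$, draw $\mathbf P_{\ell,k}\sim Q$ and $b_{\ell,k}\sim N(0,1)$ independently, and set $\phi_{\ell,k}(x):=(b_{\ell,k}+\mathbf P_{\ell,k}^Tx)^m$.

Let $\hat h_{\ell,k}$ be the least squares fit among the multiples of $\phi_{\ell,k}$.

Let $\hat h_{\ell,*}$ be the fit in the group with the smallest residual sum of squares.
}

Choose $\hat w\in\R^L$ to minimise $\sum_{i=1}^n\{y_i-\sum_{\ell=1}^Lw_\ell\hat h_{\ell,*}(x_i)\}^2$.

\textbf{Output}: The function $\hat\eta$ obtained by truncating $\sum_\ell\hat w_\ell\hat h_{\ell,*}$ to $[-1,1]$.
\end{algorithm}

Let $\mathcal F_m$ be the space of polynomials on $\R^p$ of degree at most $m$. It has dimension $K:=\binom{p+m}{m}$.

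\begin{theorem}
\label{thm:stack}
(a) If $L\geq K$ and $M\geq1$, then for a universal constant $C$ and every $P$,
\[
\E R(\hat\eta)-R(\eta)\leq8\inf_{f\in\mathcal F_m}\E\{f(X)-\eta(X)\}^2+\frac{CK\log(en)}{n}.
\]
(b) Suppose that $\eta(x)=g(A_0^Tx)$, where $g:\R^{d_0}\to[-1,1]$ is $B$-Lipschitz and $\E\exp(\|A_0^TX\|/B)\leq2$. For each $\epsilon>0$, the infimum is at most $\epsilon$ for some $m$ that depends only on $(d_0,B,\epsilon)$.
\end{theorem}

For fixed $m$, with $L=K$ and with $M$ and $n$ polynomial in $p$, the algorithm solves polynomially many linear least squares problems of polynomial size. The guarantee comes from the stacking step, and holds for any rule of selection within groups. Since part (a) makes no assumption on $X$, it also applies to rounded covariates.

\section{The cost of reducing the dimension}
\label{sec:hard}

Each of our model classes is specified by a random vector $Z_0$ in $\R^{d_0}$ and a link $g$, neither of which depends on $p$, together with a smoothing level $\sigma\in(0,1)$. Write $\tau:=(1-\sigma^2)^{1/2}$. We require that, for some $A_0\in\mathcal A_{p\times d_0}$:
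\begin{enumerate}
\item[(A1)] $Y=g(A_0^TX)$, and $A_0^TX$ has the distribution of $\tau Z_0+\sigma G$, where $G\sim N_{d_0}(0,I)$ is independent of $Z_0$;
\item[(A2)] $\E X=0$, $\Cov(X)=I$, and $X$ has a positive, infinitely differentiable density;
\item[(A3)] $\E(X\mid A_0^TX)=A_0A_0^TX$.
\end{enumerate}
Thus the dimension $d_0$, the link and the distribution of the indices are all known. Condition (A3) is the linearity condition.

We use three complexity assumptions. The first, $\mathsf{NP}\neq\mathsf{RP}$, says that 3-SAT has no randomised polynomial-time algorithm. The \emph{randomised exponential time hypothesis} says that no randomised algorithm decides 3-SAT with $\nu$ clauses in time $2^{o(\nu)}$ \citep[cf.][]{IPZ}. The \emph{projection games conjecture} \citep{Mos} is recalled in Appendix~\ref{sec:proofnp}.

\subsection{A single-index model}

Let $s_1,s_2,s_3$ be independent uniform signs.
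\begin{itemize}
\item Model A: Let $d_0=1$, $Z_0=(s_1+s_2+s_3)/\sqrt3$ and $\sigma=1/\log p$. Fix an infinitely differentiable $g:\R\to[-1,1]$ that equals $-1,1,-1,1$ within distance $1/4$ of $-\sqrt3,-1/\sqrt3,1/\sqrt3,\sqrt3$, respectively. Let $\mathcal P_p^{\mathrm A}$ be the set of distributions satisfying (A1)--(A3).
\end{itemize}
Note that $g(Z_0)=s_1s_2s_3=f_3(Z_0)$, where $f_3(z):=\sqrt3z(3z^2-7)/6$.

\begin{theorem}
\label{thm:np}
There exist constants $c,c'>0$ with the following property. Suppose that one of these conditions holds:
\begin{enumerate}
\item[(i)] $\mathsf{NP}\neq\mathsf{RP}$, and $D=\log^Cp$ for some constant $C>0$;
\item[(ii)] the randomised exponential time hypothesis holds, and $D=p^{c/\log\log p}$;
\item[(iii)] $\mathsf{NP}\neq\mathsf{RP}$, the projection games conjecture holds, and $D=p^{c'}$.
\end{enumerate}
Then every polynomial-time reduction method of dimension $D$ satisfies
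\[
\inf_{P\in\mathcal P_p^{\mathrm A}}\E V(\hat A)\leq\frac2D\qquad\text{for infinitely many }p.
\]
\end{theorem}

For comparison, $V(A_0)=\Var(Y)\to1$. The obstacle is purely computational. Indeed, $Y=\sgn f_3(A_0^TX)$ outside an event of super-polynomially small probability, and the classifiers $x\mapsto\sgn f_3(a^Tx)$ have Vapnik--Chervonenkis dimension $O(p)$. An exhaustive search therefore finds a single direction with $V\to1$ from $O(p\log p)$ observations.

The proof encodes a constraint satisfaction problem in the covariate distribution, so that a solution gives the index $A_0$. We can simulate the data without knowing a solution. Conversely, the squared row norms of any informative projection can be read as probabilities, and these define a random assignment that satisfies a noticeable fraction of the constraints.

\subsection{Light-tailed covariates}

Our second model has an integer parameter $r\geq1$, which is held fixed.
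\begin{itemize}
\item Model B: Let $d_0=2r+1$, $\sigma=2^{-p}$ and $Z_0=(G_1,G_2,SG_1^TG_2/\sqrt r)$, where $G_1,G_2\sim N_r(0,I)$ and the uniform sign $S$ are independent. Let $g(z_1,z_2,z_3)=\sgn(z_3z_1^Tz_2)$. Let $\mathcal P_p^{\mathrm B}$ be the set of distributions satisfying (A1)--(A3) and
\begin{equation}
\label{eq:tails}
\E\exp(tu^TX)\leq\exp(3t^2)\qquad\text{whenever }\|u\|=1\text{ and }|t|\leq\sqrt r/3.
\end{equation}
\end{itemize}
When $r=1$, the response is the sign of a three-way interaction, and \eqref{eq:tails} gives exponential tails in every direction. Larger values of $r$ impose the sub-Gaussian bound on as long an interval as we like.

\begin{theorem}
\label{thm:light}
Assume the randomised exponential time hypothesis. Fix $r\geq1$ and $\gamma\in(0,1/2)$, and let $D=\exp(\log^\gamma p)$. Then every polynomial-time reduction method of dimension $D$ satisfies
\[
\inf_{P\in\mathcal P_p^{\mathrm B}}\E V(\hat A)\leq\frac2D\qquad\text{for infinitely many }p.
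\]
\end{theorem}

\subsection{Aggregating versus refitting}

We can now compare the two uses of an ensemble. In both models, predicting zero has risk $1-o(1)$.

\begin{corollary}
\label{cor:separation}
(a) Apply Algorithm~\ref{alg:stack} with $L\geq K$. If $m=3$ and $n\geq p^3\log^3p$, then
\[
\sup_{P\in\mathcal P_p^{\mathrm A}}\E R(\hat\eta)=O(\log^{-2}p).
\]
For each $\epsilon>0$ there is $m=m(\epsilon,r)$ such that, if $n\geq p^m\log^2p$, then $\sup_{P\in\mathcal P_p^{\mathrm B}}\E R(\hat\eta)\leq\epsilon$ for all large $p$.

(b) Let $\tilde\eta(x)=\hat h(\hat A^Tx)$, where $\hat A$ is the output of a polynomial-time reduction method of dimension $D$, and $\hat h$ is any data-dependent measurable function. Under any of the conditions of Theorem~\ref{thm:np},
\[
\limsup_{p\to\infty}\sup_{P\in\mathcal P_p^{\mathrm A}}\E R(\tilde\eta)\geq1.
\]
The same holds for $\mathcal P_p^{\mathrm B}$ under the conditions of Theorem~\ref{thm:light}.
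\end{corollary}

\section{When refitting is enough}
\label{sec:enough}

\subsection{Averaged predictions}

It is natural to ask whether stacking could be replaced by a simple average. The sampling argument of Maurey \citep[see][]{Bar} shows that an average of bounded fits has little advantage over refitting.

\begin{proposition}
\label{prop:average}
Let $\bar h(x)=\sum_{\ell=1}^Lw_\ell h_\ell(\mathbf P_\ell^Tx)$, where $\mathbf P_\ell\in\R^{p\times d}$, $|h_\ell|\leq1$ and $\Lambda:=\sum_\ell|w_\ell|>0$. Draw $k$ indices independently with probabilities $|w_\ell|/\Lambda$, and let $\hat A\in\R^{p\times kd}$ collect the corresponding projections. Then, for every $P$,
\[
\Var(Y)-\E V(\hat A)\leq R(\bar h)+\Lambda^2/k.
\]
\end{proposition}

Take $k=\lceil\Lambda^2\log p\rceil$ and apply Theorem~\ref{thm:np}. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time ensemble of this form, with $d$ and $\Lambda$ polylogarithmic in $p$, improves on the zero predictor by a constant throughout Model~A. Large weights are therefore necessary for efficient aggregation of low-dimensional fits, even though a single bounded fit with weight one would be perfect.

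\subsection{Quadratic signals}

For quadratic signals, a good projection can be drawn at random once its distribution has been learned from the data. The idea is the Gaussian rounding of semidefinite programmes \citep{SYZ}. Write $\tilde x:=(1,x^T)^T$ and $q_\Sigma(x):=\tilde x^T\Sigma\tilde x$. For an even integer $D$, let $(\hat\Sigma_+,\hat\Sigma_-)$ minimise
\begin{equation}
\label{eq:sdp}
\frac1n\sum_{i=1}^n\Bigl[\{y_i-q_{\Sigma_+}(x_i)+q_{\Sigma_-}(x_i)\}^2+\frac4D\{q_{\Sigma_+}(x_i)^2+q_{\Sigma_-}(x_i)^2\}\Bigr]
\end{equation}
over pairs of positive semidefinite matrices. This is a convex problem of polynomial size. Draw $D/2$ independent vectors from each of $N_{p+1}(0,\hat\Sigma_+)$ and $N_{p+1}(0,\hat\Sigma_-)$. Delete their first coordinates, and use the results as the columns of $\hat A$.

\begin{theorem}
\label{thm:quadratic}
For a universal constant $C$, every $P$ and all positive semidefinite $\Sigma_+,\Sigma_-$,
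\[
\Var(Y)-\E V(\hat A)\leq R(q_{\Sigma_+}-q_{\Sigma_-})+\frac4D\E\{q_{\Sigma_+}(X)^2+q_{\Sigma_-}(X)^2\}+\frac{Cp}{\sqrt n}.
\]
\end{theorem}

Any quadratic polynomial in $A_0^Tx$ is a difference of two nonnegative quadratic polynomials in $A_0^Tx$. The middle term is then $O(1/D)$, with a constant depending only on the polynomial and on $\E\|A_0^TX\|^4$. So $O(1/\epsilon)$ directions suffice to come within $\epsilon$ of its risk. In Model~A the cubic $f_3(A_0^Tx)$ has vanishing risk, and Theorem~\ref{thm:np} rules out the corresponding guarantee for cubics unless $\mathsf{NP}=\mathsf{RP}$.

\section{Discussion and extensions}
\label{sec:discussion}

Under the stated complexity assumptions, a regression can have a one-dimensional sufficient reduction and be easy to predict, while no informative low-dimensional projection can be found efficiently. A general guarantee for a polynomial-time dimension reduction method must therefore assume more than a smooth link, standardised covariates and the linearity condition. For the ensemble of \citet{ZC}, this applies to every efficient choice of projection distribution, base method and tuning parameters, and to any polynomial number of repeated applications.

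Our results have limits. They concern the worst case in each class, and the hard distributions are built for the purpose. They do not say that refitting performs badly on typical data. The stacked ensemble needs many more observations than covariates, so the comparison does not address the case $p>n$. Hardness for a dimension polynomial in $p$ relies on the projection games conjecture.

Two questions seem particularly natural. First, the bound \eqref{eq:tails} holds on an arbitrarily long interval, but not on the whole line. We do not know whether dimension reduction remains hard for fully sub-Gaussian covariates when $d_0$ is fixed. Second, our constructions do not impose the constant variance condition that often accompanies (A3). It would be useful to know whether hardness persists under both conditions, perhaps for links of higher degree.

\appendix

\section{Technical results and proofs}

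\subsection{Simulating a model without knowing its indices}

Both lower bounds start from a pair $(W,S)$ that can be generated without knowledge of $A_0$. The following lemma converts such a pair into a member of our model classes. Call a sequence \emph{negligible} if it is $O(p^{-k})$ for every $k$.

\begin{lemma}
\label{lem:simulate}
Let $(Z_0,g,\sigma)$ be as in Model A or Model B, and let $A_0\in\mathcal A_{p\times d_0}$. Suppose that $W$ has mean zero and identity covariance, that $A_0^TW$ is distributed as $Z_0$, and that $\E(W\mid A_0^TW)=A_0A_0^TW$. With $\xi\sim N_p(0,I)$ independent of $W$, set
\[
S:=g(A_0^TW),\qquad X:=\tau W+\sigma\xi,\qquad Y:=g(A_0^TX).
\]
Then $(X,Y)$ satisfies (A1)--(A3), the sequence $\epsilon_p:=\PP(Y\neq S)$ is negligible, and every matrix $A$ satisfies
\begin{equation}
\label{eq:Vbound}
V(A)\leq\Delta(A)+2\epsilon_p,\qquad\text{where }\Delta(A):=\sup_{|h|\leq1}\E\{Sh(A^TX)\}.
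\end{equation}
\end{lemma}

\begin{proof}
Conditions (A1) and (A2) are immediate. The vector $(I-A_0A_0^T)X$ has mean zero given $(A_0^TW,A_0^T\xi)$, and hence given $A_0^TX$. This proves (A3).

Write $Z_0=A_0^TW$ and $Z=A_0^TX$. In Model A, $\epsilon_p\leq\PP(|Z-Z_0|>1/4)$, which is at most $\exp(-c\log^2p)$ for some $c>0$ and all large $p$. In Model B, let $\Psi(z):=z_3z_1^Tz_2$. Then $\E|\Psi(Z)-\Psi(Z_0)|=O(\sigma)$ and $|\Psi(Z_0)|=(G_1^TG_2)^2/\sqrt r$. Conditioning on $G_1$ gives $\PP(|G_1^TG_2|\leq t)=O(t^{1/2})$. By Markov's inequality,
\[
\epsilon_p\leq\PP\{|\Psi(Z)-\Psi(Z_0)|\geq\sigma^{1/2}\}+\PP\{|\Psi(Z_0)|\leq\sigma^{1/2}\}=O(\sigma^{1/8}),
\]
which is negligible. Finally, if $h(A^TX)=\E(Y\mid A^TX)$, then $|h|\leq1$ and $V(A)\leq\E h(A^TX)^2=\E\{Yh(A^TX)\}$. This gives \eqref{eq:Vbound}.
\end{proof}

We use the lemma as follows. Suppose that the conclusion of Theorem~\ref{thm:np} or Theorem~\ref{thm:light} fails for some method. Since $0\leq V\leq1$, for all large $p$ and all $P$ in the class we then have $\PP\{V(\hat A)\geq1/D\}\geq1/D$. Here we may assume that $D\leq p$.

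Now run the method on copies of $(X,S)$ in place of $(X,Y)$. It reads polynomially many observations, so the distribution of its output changes negligibly. Finite precision has a negligible effect too. If the method takes at most $T$ steps, we generate $X$ to accuracy $2^{-T-2p}$, with failure probability at most $2^{-p}$; for both constructions below this takes time polynomial in $p$. Given $W$, each coordinate is normal with standard deviation at least $2^{-p}$, so its first $T$ binary places are then correct with probability $1-O(2^{-p})$. By \eqref{eq:Vbound}, for large $p$ the simulated run satisfies
\begin{equation}
\label{eq:success}
\PP\Bigl\{\Delta(\hat A)\geq\frac1{2D}\Bigr\}\geq\frac1{2p}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:np}}
\label{sec:proofnp}

A \emph{projection game of size $N$} is a bipartite multigraph with vertex sets $\mathcal U,\mathcal V$, at most $N$ edges and no isolated vertices, together with a map $\pi_e:[N]\to[N]$ for each edge $e$. A labelling $\lambda:\mathcal U\cup\mathcal V\to[N]$ \emph{satisfies} $e=(u,v)$ if $\pi_e(\lambda_v)=\lambda_u$. The \emph{value} of the game is the largest fraction of edges satisfied by one labelling. Smaller label sets can be enlarged to $[N]$ without changing the value. The \emph{$\delta$-gap problem} is to distinguish games of value $1$ from games of value at most $\delta$. We use the following statements.
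\begin{enumerate}
\item[(G1)] For every constant $C>0$, the $(\log N)^{-C}$-gap problem is NP-hard (\citealp{DS}, building on \citealp{MR}).
\item[(G2)] There is $c_1>0$ such that, for every $k$, 3-SAT with $\nu$ clauses reduces in time $\nu^{O(k)}$ to the $2^{-c_1k}$-gap problem for games of size $\nu^{O(k)}$ (the PCP theorem and \citealp{Raz}).
\item[(G3)] The projection games conjecture asserts, in particular, that the $N^{-c_2}$-gap problem is NP-hard for some $c_2>0$ \citep{Mos}.
\end{enumerate}

Given a game, we use three sets of covariates, indexed by $\mathcal U\times[N]$, $\mathcal V\times[N]$ and $\mathcal V\times[N]$. Thus $N\leq p\leq3N^2$. Draw an edge $e=(u,v)$ uniformly at random, and let $\mu_u,\mu_v$ denote the marginal probabilities of its endpoints. Draw independent uniform signs $S$, $(\alpha_i)_{i\in[N]}$ and $(\beta_j)_{j\in[N]}$. For $i,j\in[N]$, set
\[
W^{(1)}_{u,i}:=\frac{\alpha_i}{\sqrt{\mu_u}},\qquad W^{(2)}_{v,j}:=\frac{\beta_j}{\sqrt{\mu_v}},\qquad W^{(3)}_{v,j}:=\frac{S\alpha_{\pi_e(j)}\beta_j}{\sqrt{\mu_v}},
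\]
and set the coordinates belonging to all other vertices to zero. Given $e$, the $3N$ numerators have mean zero and are uncorrelated. Hence $\E W=0$ and $\Cov(W)=I$. Let $X:=\tau W+\sigma\xi$.

Suppose that $\lambda$ satisfies every edge. Define the unit vector $A_0$ to have entry $(\mu_u/3)^{1/2}$ at $(u,\lambda_u)$ in the first set, for each $u\in\mathcal U$, and entry $(\mu_v/3)^{1/2}$ at $(v,\lambda_v)$ in the second and third sets, for each $v\in\mathcal V$. Its other entries are zero. Then
\[
A_0^TW=(s_1+s_2+s_3)/\sqrt3,\qquad s_1:=\alpha_{\lambda_u},\quad s_2:=\beta_{\lambda_v},\quad s_3:=Ss_1s_2.
\]
These three signs are uniform, and are independent of each other and of $e$. Also $S=s_1s_2s_3=g(A_0^TW)$. Given $(e,s_1,s_2,s_3)$, every other numerator has mean zero. By symmetry, $\E(s_t\mid A_0^TW)=A_0^TW/\sqrt3$ for each $t$. It follows that $\E(W\mid A_0^TW)=A_0A_0^TW$. So Lemma~\ref{lem:simulate} applies whenever the game has value $1$.

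We next decode a labelling from a projection. Let $U$ have at most $D$ columns, which are orthonormal. Write its rows in the three sets as $\sqrt{\mu_u}\,a_{u,i}$, $\sqrt{\mu_v}\,b_{v,j}$ and $\sqrt{\mu_v}\,c_{v,j}$. Put $\bar a_u:=\sum_i\|a_{u,i}\|^2$, and define $\bar b_v$ and $\bar c_v$ similarly. For a random edge,
\begin{equation}
\label{eq:mass}
\E(\bar a_u+\bar b_v+\bar c_v)=\|U\|_F^2\leq D.
\end{equation}
Independently across vertices, give $u$ the label $i$ with probability $\|a_{u,i}\|^2/\bar a_u$, and give $v$ the label $j$ with probability $\|b_{v,j}\|^2/\bar b_v$. Use the label $1$ if a denominator vanishes. Let $\kappa_e$ be the probability that $e$ is satisfied, and let $\kappa(U)$ be the average of $\kappa_e$ over the edges. Clearly $\kappa(U)$ is at most the value of the game.

\begin{lemma}
\label{lem:decode}
For every game, $\Delta(U)\leq\{\kappa(U)D^3\sigma^{-6}\}^{1/4}$.
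\end{lemma}

\begin{proof}
Fix $h$ with $|h|\leq1$. Let $H(z):=\E h(\tau z+\sigma G)$, where $G:=U^T\xi$ is standard normal. Then $\E\{Sh(U^TX)\}=\E\{SH(U^TW)\}$.

Differentiating the normal density gives $\nabla^3H(z)[a,b,c]=(\tau/\sigma)^3\E\{h(\tau z+\sigma G)J\}$, where $J$ is the third Hermite tensor of $G$ applied to $(a,b,c)$. Its second moment is the permanent of the Gram matrix of $a,b,c$, which is at most $6\|a\|^2\|b\|^2\|c\|^2$. For independent uniform signs $t_1,t_2,t_3$, we therefore have
\begin{equation}
\label{eq:third}
\bigl|\E\{t_1t_2t_3H(z+t_1a+t_2b+t_3c)\}\bigr|\leq\sqrt6\,\sigma^{-3}\|a\|\|b\|\|c\|,
\end{equation}
because the expectation is the average of $\nabla^3H(z+x_1a+x_2b+x_3c)[a,b,c]$ over $x\in[-1,1]^3$.

We also use a telescoping identity. If a uniform sign $t$ enters a function $F$ in $k$ places, then
\begin{equation}
\label{eq:telescope}
\E\{tF(t,\ldots,t)\}=\sum_{i=1}^k\E\{tF(1,\ldots,1,t,-1,\ldots,-1)\},
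\end{equation}
where $t$ occupies the $i$th place in the $i$th term.

Condition on the edge, and omit $e,u,v$ from the subscripts of $\pi,a,b,c$. Replacing every $\alpha_i$ by $S\alpha_i$ preserves the joint distribution of the signs. We may therefore take
\[
U^TW=\sum_iS\alpha_ia_i+\sum_j\beta_j(b_j+\alpha_{\pi(j)}c_j).
\]
Apply \eqref{eq:telescope} to $S$. This gives
\[
\E\{SH(U^TW)\mid e\}=\sum_i\E\Bigl\{SH\Bigl(z_i+S\alpha_ia_i+\sum_{j\in\pi^{-1}(i)}\beta_j(b_j+\alpha_ic_j)\Bigr)\Bigr\},
\]
where the random vector $z_i$ is independent of $(S,\alpha_i,(\beta_j)_{j\in\pi^{-1}(i)})$. In the $i$th term, put $t_1:=S\alpha_i$. This sign is independent of $\alpha_i$, and $S=t_1\alpha_i$. Holding $t_1$ fixed, apply \eqref{eq:telescope} to $\alpha_i$. The $i$th term becomes
\[
\sum_{j\in\pi^{-1}(i)}\E\{t_1\alpha_iH(z_{ij}+t_1a_i+\beta_jb_j+\alpha_i\beta_jc_j)\},
\]
where $z_{ij}$ is independent of $(t_1,\alpha_i,\beta_j)$. With $t_2:=\beta_j$ and $t_3:=\alpha_i\beta_j$, each summand has the form in \eqref{eq:third}. By the Cauchy--Schwarz inequality,
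\[
|\E\{SH(U^TW)\mid e\}|\leq\sqrt6\,\sigma^{-3}\sum_j\|a_{\pi(j)}\|\|b_j\|\|c_j\|\leq(6\sigma^{-6}\kappa_e\bar a_u\bar b_v\bar c_v)^{1/2}.
\]
The left-hand side is also at most $1$, so we may replace the exponent $1/2$ by $1/4$. Average over $e$ and use H\"older's inequality. Since \eqref{eq:mass} gives $\E\bar a_u\,\E\bar b_v\,\E\bar c_v\leq D^3/27$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Suppose that the conclusion fails for some method. Given a game, run the method $2p$ times on simulated copies of $(X,S)$. For each output $\hat A$, compute $\kappa(U)$, where $U$ is an orthonormal basis for its column space. This can be done exactly in polynomial time, because $\kappa(U)$ depends only on the diagonal of the rational matrix $UU^T$. Accept if $\kappa(U)>\delta$ in some run.

A game of value at most $\delta$ is never accepted. If the game has value $1$, then \eqref{eq:success} and Lemma~\ref{lem:decode} show that, with probability at least $1/2$, some run has $\kappa(U)\geq\sigma^6/(16D^7)$. We thus solve the $\delta$-gap problem in randomised time $N^{O(1)}$, with one-sided error, provided that
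\begin{equation}
\label{eq:gap}
16\,\delta D^7\log^6p<1\qquad\text{for all large }N.
\end{equation}

In case (i), take $\delta=(\log N)^{-7C-7}$ in (G1). In case (iii), take $\delta=N^{-c_2}$ in (G3), and $c'=\min(c_2,1)/15$. Since $p\leq3N^2$, condition \eqref{eq:gap} holds in both cases, and so $\mathsf{NP}=\mathsf{RP}$.

In case (ii), apply (G2) with $k=\lceil\sqrt\nu\rceil$. Then $\log p=O(k\log k)$, so $\log p/\log\log p\leq C_1k$ for an absolute constant $C_1$. Hence $D\leq e^{cC_1k}$, and \eqref{eq:gap} holds with $\delta=2^{-c_1k}$ if $c$ is small enough. We have decided 3-SAT in randomised time $2^{O(\sqrt\nu\log\nu)}$, contrary to the hypothesis.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:light}}

For a symmetric matrix $\Omega\in\R^{q^2\times q^2}$ with $0\preccurlyeq\Omega\preccurlyeq I$, define
\[
\sep(\Omega):=\max\{(a\otimes b)^T\Omega(a\otimes b):a,b\in\R^q,\ \|a\|=\|b\|=1\}.
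\]
\citet{HM} give a protocol for 3-SAT with $\nu$ clauses that uses two unentangled proofs of $\ell\sqrt\nu\,(\log\nu)^{O(1)}$ qubits, and has perfect completeness and soundness $2^{-\ell}$. We use it in the following matrix form; see also \citet{BBHKSZ}.
\begin{enumerate}
\item[(G4)] Given a 3-SAT formula with $\nu$ clauses and an integer $\ell\leq\nu$, one can compute such a matrix $\Omega$, with $\log q\leq\ell\sqrt\nu\,(\log\nu)^{O(1)}$, in time polynomial in $\nu$, $q$ and the number of digits required. If the formula is satisfiable then $\sep(\Omega)=1$, and otherwise $\sep(\Omega)\leq2^{-\ell}$.
\end{enumerate}
Here $\Omega$ is the real part of the acceptance operator. Restricting to real vectors loses nothing, since the honest proofs are tensor powers of the real vectors used by \citet{ABDFS}. By padding with zeros, we may assume that $q\geq\nu$.

Let $\zeta_1=(\zeta_{1k})_{k\in[r]}$ and $\zeta_2=(\zeta_{2k})_{k\in[r]}$ be standard normal in $(\R^q)^r$. Let $\zeta_3$ be standard normal in $\R^{q^2}$, and let $S$ be a uniform sign, all independent. Set $p:=2rq+q^2$ and
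\[
W:=(\zeta_1,\zeta_2,W_3),\qquad W_3:=\frac S{\sqrt r}\,\Omega^{1/2}\sum_{k=1}^r\zeta_{1k}\otimes\zeta_{2k}+(I-\Omega)^{1/2}\zeta_3.
\]
Then $\E W=0$ and $\Cov(W)=I$. Let $X:=\tau W+\sigma\xi$.

For $u\in\R^{q^2}$, reshape $r^{-1/2}\Omega^{1/2}u$ into a $q\times q$ matrix, and let $C(u)$ be block diagonal with $r$ copies of this matrix. Then
\begin{equation}
\label{eq:bilinear}
u^TW_3=S\zeta_1^TC(u)\zeta_2+u^T(I-\Omega)^{1/2}\zeta_3,\qquad\tr\{C(u)^TC(u')\}=u^T\Omega u'.
\end{equation}
For unit vectors $a,b$, we have $\{u^T\Omega^{1/2}(a\otimes b)\}^2\leq\|u\|^2\sep(\Omega)$. Therefore
\begin{equation}
\label{eq:op}
\|C(u)\|_{\mathrm{op}}^2\leq\|u\|^2\sep(\Omega)/r.
\end{equation}

We first check \eqref{eq:tails}. By \eqref{eq:bilinear}, the projection of $X$ on a unit vector is the sum of a centred normal variable of variance at most $1$ and a term $S\zeta_1^TC\zeta_2$. The singular values $\rho_i$ of $C$ satisfy $\sum_i\rho_i^2\leq1$ and $\rho_i^2\leq1/r$. For $|t|\leq\sqrt r/3$, we have $4t^2\rho_i^2\leq4/9$, and so
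\[
\E\exp(2tS\zeta_1^TC\zeta_2)=\prod_i(1-4t^2\rho_i^2)^{-1/2}\leq\exp(4t^2).
\]
The Cauchy--Schwarz inequality now gives \eqref{eq:tails}.

Suppose that $\sep(\Omega)=1$, so that $\Omega(a\otimes b)=a\otimes b$ for some unit vectors $a,b$. Define $A_0\in\mathcal A_{p\times(2r+1)}$ by
\[
A_0^TW=\bigl((a^T\zeta_{1k})_{k\in[r]},\ (b^T\zeta_{2k})_{k\in[r]},\ (a\otimes b)^TW_3\bigr)=:(G_1,G_2,SG_1^TG_2/\sqrt r).
\]
This vector is distributed as $Z_0$, and $g(A_0^TW)=S$ almost surely. Given $(G_1,G_2,S)$, the conditional means of $\zeta_{1k}$, $\zeta_{2k}$ and $W_3$ are $G_{1k}a$, $G_{2k}b$ and $r^{-1/2}S(G_1^TG_2)\,a\otimes b$, respectively. Thus $\E(W\mid A_0^TW)=A_0A_0^TW$, and Lemma~\ref{lem:simulate} yields a member of $\mathcal P_p^{\mathrm B}$.

Now let $A$ have at most $D$ columns, and partition its rows in the same way as $W$. Let $U_1$ and $U_3$ be orthonormal bases for the column spaces of the first and third parts. For each column $u_l$ of $U_3$, write $C_l:=C(u_l)$. Set $\kappa(A):=\max_l\|C_l\|_{\mathrm{op}}^2$, or zero if $U_3$ is empty. By \eqref{eq:op}, $\kappa(A)\leq\sep(\Omega)$.

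\begin{lemma}
\label{lem:bilinear}
For every $\Omega$, we have $\Delta(A)\leq8D\kappa(A)^{1/2}$.
\end{lemma}

\begin{proof}
Write $\kappa=\kappa(A)$. The vector $A^TX$ is a function of $(U_1^T\zeta_1,\zeta_2,U_3^TW_3)$ and the independent vector $\xi$. Moreover, $(U_1^T\zeta_1,\zeta_2)$ is independent of $S$. It therefore suffices to bound the expected total variation distance between the two conditional distributions of $U_3^TW_3$, given $(U_1^T\zeta_1,\zeta_2)$ and $S=\pm1$.

Let $F$ be the matrix with rows $(C_l\zeta_2)^T$. By \eqref{eq:bilinear}, these two distributions are $N(\pm\theta,\Gamma)$, where
\[
\theta:=FU_1U_1^T\zeta_1,\qquad\Gamma:=F(I-U_1U_1^T)F^T+U_3^T(I-\Omega)U_3.
\]
Since $\E(FF^T)=U_3^T\Omega U_3$, we can write
\[
\Gamma=I+\{FF^T-\E(FF^T)\}-(FU_1)(FU_1)^T.
\]
Each of $U_1$ and $U_3$ has at most $D$ columns, and $\|C_l\|_F\leq1$. Hence
\begin{align*}
\E\|\theta\|^2=\E\|FU_1\|_F^2&=\sum_l\|U_1^TC_l\|_F^2\leq D^2\kappa,\\
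\E\|FF^T-\E(FF^T)\|_F^2&=\sum_{l,l'}\Var(\zeta_2^TC_l^TC_{l'}\zeta_2)\leq2\sum_{l,l'}\|C_l^TC_{l'}\|_F^2\leq2D^2\kappa.
\end{align*}
By Markov's inequality, both perturbations of $I$ have operator norm at most $1/4$, except with probability at most $36D^2\kappa$. When they do, $\Gamma\succcurlyeq I/2$, and the total variation distance is at most $\|\Gamma^{-1/2}\theta\|\leq2\|\theta\|$. We conclude that
\[
\Delta(A)\leq\min(1,36D^2\kappa)+2D\kappa^{1/2}\leq8D\kappa^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:light}]
Suppose that the conclusion fails for some method. Apply (G4) with $\ell=\lceil\nu^\gamma\rceil$. Then $\log p\leq\nu^{\gamma+1/2+o(1)}$. Since $\gamma+1/2<1$, we have $\log p=o(\nu)$ and $\log D=\log^\gamma p=o(\ell)$.

Run the method $2p$ times on simulated copies of $(X,S)$. For each output, compute $\kappa(\hat A)$ to additive accuracy $2^{-\ell}$. Accept if some computed value exceeds $2\cdot2^{-\ell}$. An unsatisfiable formula is never accepted, because $\kappa(\hat A)\leq\sep(\Omega)\leq2^{-\ell}$. For a satisfiable formula, \eqref{eq:success} and Lemma~\ref{lem:bilinear} show that, with probability at least $1/2$, some run has
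\[
\kappa(\hat A)\geq\frac1{256D^4}>3\cdot2^{-\ell}
\]
when $\nu$ is large. The total running time is $p^{O(1)}=2^{o(\nu)}$, contrary to the hypothesis.
\end{proof}

\subsection{Proofs of the remaining results}

\begin{proof}[Proof of Theorem~\ref{thm:stack}]
(a) Condition on the data. Let $\psi$ be a nonzero linear functional on $\mathcal F_m$. Then
\[
\psi\{(b+u^Tx)^m\}=\sum_{j=0}^m\binom mjb^{m-j}\psi\{(u^Tx)^j\}.
\]
For some $j$, the map $u\mapsto\psi\{(u^Tx)^j\}$ is a nonzero homogeneous polynomial, and so it is nonzero almost everywhere on the sphere. Hence $\psi(\phi_{\ell,k})\neq0$ almost surely. In particular, $\phi_{\ell,k}$ almost surely avoids any given proper subspace of $\mathcal F_m$. By induction and a finite union bound, almost surely every $K$ of the $LM$ functions $\phi_{\ell,k}$ form a basis of $\mathcal F_m$.

Now take $\psi(f):=\sum_iy_if(x_i)$. If $\psi=0$, then every base fit is zero, and zero is a least squares fit over $\mathcal F_m$. Otherwise, almost surely every $\hat h_{\ell,k}$ is a nonzero multiple of $\phi_{\ell,k}$, and the selected fits span $\mathcal F_m$. In both cases, $\hat\eta$ is a truncated least squares estimator over a linear space of dimension $K$. The stated inequality is the bound for such estimators in \citet[Theorem~11.3]{GKKW}, applied with $|\eta|\leq1$ and $\Var(Y\mid X)\leq1$.

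(b) If the claim fails, then for each $m$ there is an admissible link $g_m$ and index $Z_m$ for which every polynomial of degree at most $m$ has squared error above $\epsilon$. Along a subsequence, $g_m\to g_\infty$ locally uniformly and $Z_m\to Z_\infty$ in distribution. Since $Z_\infty$ has an exponential moment, polynomials are dense in the $L^2$ space of its distribution. Choose a polynomial $f$ with $\E\{f(Z_\infty)-g_\infty(Z_\infty)\}^2<\epsilon$. By uniform integrability, $\E\{f(Z_m)-g_m(Z_m)\}^2$ converges to this quantity along the subsequence, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:separation}]
In both models $R(\eta)=0$. Write $Z=\tau Z_0+\sigma G$. For any fixed polynomial $f$,
\[
\E\{f(Z)-g(Z)\}^2\leq3\E\{f(Z_0)-g(Z_0)\}^2+O(\sigma^2)+12\epsilon_p,
\]
with $\epsilon_p$ as in Lemma~\ref{lem:simulate}. In Model A, take $f=f_3$, so that the first term vanishes. In Model B, $Z_0$ has an exponential moment, so the first term can be made as small as we wish. Part (a) now follows from Theorem~\ref{thm:stack}(a). Part (b) follows from \eqref{eq:refit} and Theorems~\ref{thm:np} and~\ref{thm:light}, because $\Var(Y)\to1$.
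\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:average}]
Let $\ell_1,\ldots,\ell_k$ be the sampled indices. The function
\[
x\mapsto\frac\Lambda k\sum_{j=1}^k\sgn(w_{\ell_j})h_{\ell_j}(\mathbf P_{\ell_j}^Tx)
\]
depends on $x$ only through $\hat A^Tx$. At each $x$, it has mean $\bar h(x)$ and variance at most $\Lambda^2/k$. Its expected risk is therefore at most $R(\bar h)+\Lambda^2/k$, and we apply \eqref{eq:refit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
The minimum in \eqref{eq:sdp} is attained. Indeed, we may restrict to matrices supported on the span of the $\tilde x_i$, and there the objective is coercive. Let $u_j^\pm$, for $j\in[D/2]$, be the Gaussian vectors drawn by the procedure. Define
\[
f(x):=\frac2D\sum_{j=1}^{D/2}\{(\tilde x^Tu_j^+)^2-(\tilde x^Tu_j^-)^2\},
\]
and let $\hat f$ be its truncation to $[-1,1]$. Both are functions of $\hat A^Tx$. Given the data, $f(x)$ has mean $q_{\hat\Sigma_+}(x)-q_{\hat\Sigma_-}(x)$ and variance $(4/D)\{q_{\hat\Sigma_+}(x)^2+q_{\hat\Sigma_-}(x)^2\}$. The conditional expectation of its training error is therefore exactly the minimum of \eqref{eq:sdp}.

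Truncation cannot increase the training error. Comparing the minimum with the value of \eqref{eq:sdp} at $(\Sigma_+,\Sigma_-)$, we see that the expected training error of $\hat f$ is at most the sum of the first two terms in the claimed bound. Truncated quadratic polynomials form a VC-subgraph class of index $O(p^2)$. By symmetrisation, contraction and Dudley's entropy bound, the expected supremum over this class of the difference between risk and training error is at most $Cp/\sqrt n$. The result follows from \eqref{eq:refit}.
\end{proof}

\end{document}
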